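\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand\oi{[0,1]}
\newcommand\ga{\alpha}
\newcommand\gb{\beta}
\newcommand\gd{\delta}
\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb E}
\newcommand\dd{\,\mathrm d}
\newcommand\ii{\mathrm i}
\newcommand\cut{\square}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\Hol[1]{H\"older$(#1)$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title[Approximation by smooth graphons on the interval]
{How well can graphons in several dimensions be approximated
by smooth graphons on $[0,1]$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Janson and Olhede showed that, for $\ga\le1$, a \Hol{\ga} graphon on
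$\oi^d$ has a \Hol{\ga/d} representative on $\oi$, and in general none
with a larger exponent. We determine what happens beyond this threshold.
For all $d\ge2$ and $\ga,\gb>0$, we find the exact order of the
worst-case cut distance from a \Hol{\ga} graphon on $\oi^d$ to the
graphons on $\oi$ with \Hol{\gb} norm at most $L$. There are three
regimes, and smoothing along a Peano curve gives the right order in only
one of them. The worst-case exponent is also the typical one. For
nondegenerate smooth graphons with values in $(0,1)$ and $1/d<\gb\le1$,
we show further that the norm needed to imitate an $n$-vertex random
graph in total variation is $n^{(\gb d-1)/2+o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

Many statistical models for networks give each node an independent
latent position, and join two nodes with a probability that depends on
their positions. This probability is a \emph{graphon}, a symmetric
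measurable function of two positions with values in $\oi$. Two graphons
are \emph{equivalent} if they generate the same random graph
distributions; see \cite{Lovasz,Janson}. Models often have several
latent coordinates \cite{Hoff}, whereas much of the non-parametric
theory assumes one coordinate and a graphon in a H\"older ball
\cite{Gao,OW}.

Janson and Olhede \cite{JO} compared the two settings. Using a Peano
curve, they proved that for $\ga\le1$ every \Hol{\ga} graphon on $\oi^d$
is equivalent to a \Hol{\ga/d} graphon on $\oi$. They showed by two
examples that the exponent cannot be raised, and suggested that these
examples are typical \cite[Remark 3.6]{JO}.

That result does not measure the error made by assuming a larger
exponent $\gb$. Smooth graphons on $\oi$ are dense in the cut distance,
so the error depends on the radius $L$ of the H\"older ball. We
determine its worst-case order for all $\ga,\gb>0$ and $d\ge2$
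(Theorem~\ref{T1}). Smoothness above one, which does not improve the
exponent of exact representation, does improve the approximation when
$\gb>1$. We also show that the worst-case exponent occurs almost surely
after a small random perturbation (Theorem~\ref{T2}). In particular, the
failure of representation found in \cite{JO} is indeed typical.

The closest earlier work besides \cite{JO} concerns the approximation of
measures by curves. Chauffert, Ciuciu, Kahn and Weiss \cite{CCKW} give
upper bounds for curves with bounded higher derivatives. Ehler, Gr\"af,
Neumayer and Steidl \cite{EGNS} treat Lipschitz curves; the exponent
$1/(d-1)$ and the use of curves as quadrature rules both appear there.
Covering numbers of the set of rows of a graphon are studied in
\cite{LS,Issartel}, and our lower bounds are covering arguments too,
adapted to the cut distance. In another direction, Badger and Palmer
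\cite{BP} and Shchepin \cite{Shchepin} have recently constructed
surjections between cubes with the optimal H\"older exponent. We do not
use those maps.

For statistics, Theorem~\ref{T1} gives the size of the misspecification
caused by a one-dimensional smoothness assumption. One may also ask when
this misspecification can be seen in a network with $n$ nodes.
Theorem~\ref{T3} locates the threshold for smooth graphons. It lies
where the best cut distance is $n^{-1/2+o(1)}$.

\section{Notation and main results}

Write $\gamma>0$ as $m+\sigma$, with $m\ge0$ an integer and
$0<\sigma\le1$. For a function $f$ on a cube, let
\[
 \norm f_\gamma:=\max_{|l|\le m}\sup|\partial^lf|
 +\max_{|l|=m}\sup_{x\ne y}
 \frac{|\partial^lf(x)-\partial^lf(y)|}{|x-y|^\sigma}.
\]
We call $f$ \emph{\Hol{\gamma}} if this is finite; thus \Hol{1} means
Lipschitz. Cubes carry Lebesgue measure. The letters $c,C$ denote
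positive constants that may change from line to line, and $A\asymp B$
means $cB\le A\le CB$.

Let $W$ be a graphon on $\oi^d$ and $U$ a graphon on $\oi$. A
\emph{coupling} is a random pair $(X,Y)$ with $X$ uniform on $\oi^d$ and
$Y$ uniform on $\oi$. With $(X',Y')$ an independent copy, put
\begin{align*}
 \gd_1(W,U)&:=\inf\E|W(X,X')-U(Y,Y')|,\\
 \gd_\cut(W,U)&:=\inf\sup_{|f|,|g|\le1}
 \E\bigl[(W(X,X')-U(Y,Y'))f(X,Y)g(X',Y')\bigr],
\end{align*}
where the infima are over couplings and $f,g$ are real and measurable.
The second quantity is a standard version of the cut distance. It is at
most $\gd_1$, and it vanishes exactly for equivalent graphons
\cite{Janson}. For $*\in\{1,\cut\}$, define
\[
 \Delta_*(W;\gb,L):=\inf\bigl\{\gd_*(W,U):
 U\text{ a graphon on }\oi,\ \norm U_\gb\le L\bigr\}.
\]
The rate is governed by
\begin{equation}\label{theta}
 \theta:=\begin{cases}
 \gb d/\min(\ga,1)-1,&\min(\ga,\gb)\le1,\\
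 \gb(d-1)+\gb/\ga-1,&1<\ga<\gb,\\
 \gb(d-1),&1<\gb\le\ga.
 \end{cases}
\end{equation}
We have $\theta\le0$ precisely when $\gb\le\min(\ga,1)/d$. In that
range, \cite[Theorem 2.1]{JO} shows that $\Delta_*(W;\gb,L)=0$ for every
\Hol{\ga} graphon $W$ and all large $L$. Our main theorem covers all
remaining parameters.

\begin{theorem}\label{T1}
Let $d\ge2$ and $\ga,\gb>0$, and suppose that $\theta>0$. There are
$c,C>0$, depending only on $d,\ga,\gb$, such that for all $L\ge1$,
\[
 cL^{-1/\theta}\le\sup_W\Delta_\cut(W;\gb,L)
 \le\sup_W\Delta_1(W;\gb,L)\le CL^{-1/\theta},
\]
where $W$ ranges over the graphons on $\oi^d$ with $\norm W_\ga\le1$.
\end{theorem}

The upper bound holds for every \Hol{\ga} graphon, with $C$ depending
also on its norm. The two examples of \cite{JO} extend to families in
which a single graphon attains the rate for all $L$. Write
$Wg(x):=\int W(x,y)g(y)\dd y$.

\begin{example}\label{E1}
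Call a Lipschitz graphon $W$ on $\oi^d$ \emph{nondegenerate} if there
are measurable $g_1,\dots,g_d:\oi^d\to[-1,1]$ such that
\begin{equation}\label{f}
 f:=(Wg_1,\dots,Wg_d)
\end{equation}
has an invertible derivative on a set of positive measure. If $W$ is
continuously differentiable, it suffices that the $d$ functions
$\partial_{x_i}W(x,\cdot)$ are linearly independent at one point $x$;
take the $g_i$ to be small multiples of them. Thus the dot product
graphon $x\cdot y/d$ of \cite[Example 2.2]{JO} is nondegenerate.

We show in Section~\ref{Spf} that every nondegenerate
\Hol{\max(1,\gb)} graphon satisfies, for $L\ge1$,
\begin{equation}\label{smoothrate}
 \Delta_\cut(W;\gb,L)\asymp
 \begin{cases}
 L^{-1/(\gb d-1)},&1/d<\gb\le1,\\
 L^{-1/(\gb(d-1))},&\gb>1.
 \end{cases}
\end{equation}
\end{example}

\begin{example}\label{E2}
Let $\ga>0$ be a non-integer, and let
\begin{equation}\label{lac}
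 W(x,y):=\frac12+\sum_{j=0}^\infty a_j\sum_{i=1}^d
 \cos\bigl(2\pi2^j(x_i-y_i)\bigr),
\end{equation}
with $a_j=a2^{-j\ga}$. For small $a>0$ this is a graphon with
$\norm W_\ga\le1$, by termwise differentiation and the usual estimate
for Weierstrass functions \cite[Theorem II.(4.9)]{Zygmund}. For $\ga<1$
it is \cite[Example 2.3]{JO}. We show that
$\Delta_\cut(W;\gb,L)\asymp L^{-1/\theta}$, $L\ge1$, for every $\gb$
with $\theta>0$.
\end{example}

The next theorem says that this behaviour is typical. Its form is
modelled on the notion of prevalence \cite{HSY}.

\begin{theorem}\label{T2}
For each $d\ge2$ and $\ga>0$ there is a random symmetric function $V$ on
$\oi^d\times\oi^d$, with $\norm V_\ga\le1$, that has the following
property. Let $t>0$, and let $W$ be any \Hol{\ga} graphon on $\oi^d$
with $t\le W\le1-t$. Then almost surely, for every $\gb$ with
$\theta>0$,
\[
 \Delta_\cut(W+tV;\gb,L)\asymp L^{-1/\theta},\qquad L\ge1,
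\]
except that the lower bound is multiplied by $(\log2L)^{-2-2/\theta}$
when $\ga$ is an integer and $\gb>\ga$. The implied constants may be
random.
\end{theorem}

In particular, $W+tV$ almost surely has no \Hol{\gb} representative on
$\oi$ for any $\gb>\min(\ga,1)/d$. The logarithm never occurs in the
range $\ga,\gb\le1$ considered in \cite{JO}.

Finally, let $G(n,W)$ be the random graph on $\{1,\dots,n\}$ obtained by
taking independent uniform positions $X_i$ and then joining each pair
$ij$ independently with probability $W(X_i,X_j)$. Let $d_n(W,U)$ be the
total variation distance between the laws of $G(n,W)$ and $G(n,U)$.

\begin{theorem}\label{T3}
Let $W$ be a nondegenerate $C^\infty$ graphon on $\oi^d$ with $0<W<1$.
Let $1/d<\gb\le1$ and $\lambda>0$. As $n\to\infty$,
\[
 \inf_{\norm U_\gb\le n^\lambda}d_n(W,U)\longrightarrow
 \begin{cases}
 0,&\lambda>(\gb d-1)/2,\\
 1,&\lambda<(\gb d-1)/2,
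 \end{cases}
\]
where $U$ ranges over graphons on $\oi$.
\end{theorem}

\section{Proofs}\label{Spf}

We use two standard facts. First, the Peano curve
$\varphi:\oi\to\oi^d$ is measure-preserving and \Hol{1/d}. When $N$ is a
power of $3$, it maps the $N^d$ consecutive intervals of length $N^{-d}$
onto the $N^d$ subcubes of side $1/N$; see \cite{deFreitas}. Second, with
$\norm f_0:=\sup|f|$, H\"older norms on a cube satisfy
\begin{equation}\label{interp}
 \norm f_{(1-s)\gamma_0+s\gamma_1}
 \le C\norm f_{\gamma_0}^{1-s}\norm f_{\gamma_1}^s,
 \qquad 0\le\gamma_0<\gamma_1,\quad 0<s<1;
\end{equation}
see \cite[Appendix A]{Hormander}.

We begin with the upper bound. The first lemma is the usual smoothing
estimate.

\begin{lemma}\label{Lsmooth}
Let $0<\gamma<\gb$ and let $W$ be a graphon on a cube with
$\norm W_\gamma\le A$. For $0<\eps\le1$ there is a graphon $W_\eps$ on
the same cube with $\sup|W-W_\eps|\le C\eps$ and
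$\norm{W_\eps}_\gb\le C\eps^{1-\gb/\gamma}$. Here $C$ depends only on
$A,\gb,\gamma$ and the dimension.
\end{lemma}

\begin{proof}
Extend $W$ to the whole Euclidean space with comparable norm
\cite[Chapter VI]{Stein}. Convolve at scale $h=\eps^{1/\gamma}$ with a
smooth compactly supported kernel of integral $1$ whose moments of
orders $1,\dots,\lceil\gamma\rceil$ vanish, and symmetrize. The result
$F$ has $\norm F_\gamma\le C$. By Taylor's formula,
$e:=\sup|F-W|\le Ch^\gamma$, and the derivatives of $F$ of order
$l>\gamma$ are $O(h^{\gamma-l})$. Hence $\norm F_\gb\le Ch^{\gamma-\gb}$
by \eqref{interp}. Take $W_\eps:=(F+e)/(1+2e)$.
\end{proof}

When $\ga,\gb>1$, we need a curve that fills the cube evenly without the
rapid turns of a Peano curve. We obtain it from an area-preserving flow
that slows down at the corners.

\begin{lemma}\label{Lcurve}
Let $d,M\ge2$ be integers. For each integer $N\ge1$ there is a smooth
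curve $\psi:\oi\to\oi^d$ such that $|\psi^{(l)}|\le CN^{(d-1)l}$ for
$1\le l\le M$, and
\begin{equation}\label{equi}
 \Bigl|\int_0^1F(\psi(t))\dd t-\int_{\oi^d}F\Bigr|\le\frac CN
\end{equation}
for every $1$-Lipschitz function $F$. Here $C$ depends only on $d$ and
$M$.
\end{lemma}

\begin{proof}
First let $d=2$. We may work on $Q=[-1,1]^2$ with normalized area. For
$z=(x,y)\in Q$ other than a corner, put
\[
 p=1-x^2,\quad q=1-y^2,\quad r=p+q,\quad s=1/M,\qquad H(z)=pq\,r^{-s}.
\]
Thus $r$ is comparable to the distance from $z$ to the nearest corner.
We have $\partial H/\partial p=qr^{-s}(1-sp/r)\asymp qr^{-s}$, and
similarly $\partial H/\partial q\asymp pr^{-s}$. Moreover
$|x|q+|y|p\asymp|z|r$, since $|x|\ge|y|$ implies $q\ge r/2$. These facts
and the homogeneity of $H$ in $(p,q)$ give
\begin{equation}\label{H}
 |\nabla H|\asymp|z|r^{1-s},\qquad
 |\partial^lH|\le C_l\,r^{2-s-|l|}.
\end{equation}

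Along each ray from the origin, $H$ decreases strictly from $H_0:=H(0)$
to $0$. So for $0<E<H_0$ the level set $\{H=E\}$ is a smooth closed
curve around the origin. It is a periodic orbit $\gamma_E$ of the vector
field $v=(\partial_yH,-\partial_xH)$, and we start it at its point
$(x_E,0)$ with $x_E>0$. Since $|v|\le C|z|$, the angular speed is
bounded, and the period satisfies $T(E)\ge c$. Each term of
$(v\cdot\nabla)^{l-1}v$ has $l$ factors from $v$, carrying $l-1$
derivatives in all. Hence \eqref{H} gives
\begin{equation}\label{orbit}
 |\gamma_E^{(l)}|\le Cr^{1-ls}\le C,\qquad 1\le l\le M.
\end{equation}

For a Lipschitz function $F$ on $Q$, let
\[
 I_F(E):=\int_0^{T(E)}F(\gamma_E(t))\dd t
 =\int_{\{H=E\}}\frac{F}{|\nabla H|}\dd\ell,
\]
where $\ell$ is arc length. By the coarea formula,
$\int_0^{H_0}I_F=\int_QF$. Also, $I_F(E)$ is the flux of $F\xi$ through
the level curve, where $\xi:=\nabla H/|\nabla H|^2$. By the divergence
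theorem, the total variation of $I_F$ is therefore at most
\begin{equation}\label{var}
 \int_Q\bigl(|\nabla F|\,|\xi|+|F|\,|\dive\xi|\bigr).
\end{equation}
By \eqref{H}, $|\xi|$ is integrable, and near the corners
$|\dive\xi|\le Cr^{s-2}$, which is integrable too. Near the origin, $H$
is a smooth symmetric function of $x^2$ and $y^2$. So for some
$\kappa>0$ we have $\nabla H=-\kappa z+O(|z|^3)$ and
$D^2H=-\kappa I+O(|z|^2)$. The leading terms then cancel in
\[
 \dive\xi=\frac{|\nabla H|^2\operatorname{tr}D^2H
 -2\langle\nabla H,D^2H\,\nabla H\rangle}{|\nabla H|^4},
\]
which is thus bounded near the origin. Consequently \eqref{var} is at
most $C$ when $F$ is $1$-Lipschitz and $|F|\le2$. For such $F$, with
$E_i:=(i-\frac12)H_0/N$, the Riemann sums satisfy
\begin{equation}\label{riemann}
 \Bigl|\frac{H_0}N\sum_{i=1}^NI_F(E_i)-\int_QF\Bigr|\le\frac CN.
\end{equation}

Let $S_i:=T(E_1)+\dots+T(E_i)$. Taking $F=1$ shows that
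$S_N=4N/H_0+O(1)$, and we also have $S_N\ge cN$. Let
$\Gamma:[0,S_N]\to Q$ run once around each of
$\gamma_{E_1},\dots,\gamma_{E_N}$ in turn. By \eqref{riemann}, the mean
of $F\circ\Gamma$ is within $C/N$ of the mean of $F$. After subtracting
a constant, this applies to every $1$-Lipschitz $F$.

It remains to remove the jumps of $\Gamma$. Fix $0<\tau<\inf T$ so small
that every $\gamma_E$ stays in $Q\cap\{|y|\le\frac12\}$ up to time
$\tau$. On this rectangle $v$ is Lipschitz. Let $\chi:[0,\tau]\to\oi$ be
smooth, equal to $0$ near $0$ and to $1$ near $\tau$. For $1\le i<N$ and
$0\le t\le\tau$, replace $\Gamma(S_i+t)$ by
\[
 (1-\chi(t))\gamma_{E_i}(t)+\chi(t)\gamma_{E_{i+1}}(t).
\]
The new curve is smooth and lies in $Q$, and its first $M$ derivatives
are bounded by \eqref{orbit}. By Gronwall's inequality, the $i$th
replacement moves points by at most $C|x_{E_i}-x_{E_{i+1}}|$. Since
$x_E$ is monotone in $E$, the total change in $L^1[0,S_N]$ is at most
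$C$. Rescaling time to $\oi$ proves the case $d=2$.

For $d>2$, let $\psi_2$ be the planar curve, and let $z_1,\dots,z_K$,
where $K=N^{d-2}$, be the centres of the subcubes of side $1/N$ of
$\oi^{d-2}$. Take a smooth $\chi_N:\oi\to\oi$ that vanishes near the
endpoints, equals $1$ outside a set of measure at most $1/N$, and has
$|\chi_N^{(l)}|\le CN^l$ for $l\le M$. Define
\[
 \psi\bigl((j-1+t)/K\bigr):=\chi_N(t)\,(\psi_2(t),z_j),
 \qquad t\in\oi,\quad1\le j\le K.
\]
Its $l$th derivative is $O((NK)^l)$. The cutoff and the passage to the
centres each add $O(1/N)$ to the error in \eqref{equi}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{T1}]
Let $W$ be \Hol{\ga}. Since $\gd_1\le1$, it suffices to find for each
$\eps\in(0,1]$ a graphon $U$ on $\oi$ with $\gd_1(W,U)\le C\eps$ and
$\norm U_\gb\le C\eps^{-\theta}$.

Suppose that $\min(\ga,\gb)\le1$. As in \cite{JO}, the graphon
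$W(\varphi(t),\varphi(u))$ is \Hol{\gamma} with
$\gamma=\min(\ga,1)/d$. Apply Lemma~\ref{Lsmooth} to it and use the
coupling $(\varphi(Y),Y)$. This suffices, since $\theta=\gb/\gamma-1$.

Now suppose that $\ga,\gb>1$, and put $\gamma=\min(\ga,\gb)$. Take
$W_\eps$ from Lemma~\ref{Lsmooth} if $\ga<\gb$, and $W_\eps=W$
otherwise. Take $\psi$ from Lemma~\ref{Lcurve} with
$N=\lceil1/\eps\rceil$ and $M=\lceil\gb\rceil$, and let
$U(t,u):=W_\eps(\psi(t),\psi(u))$. After time is stretched by the factor
$N^{d-1}$, the first $M$ derivatives of $\psi$ are bounded. The chain
rule and rescaling therefore give
\[
 \norm U_\gb\le CN^{(d-1)\gb}\norm{W_\eps}_\gb
 \le C\eps^{-(d-1)\gb+1-\gb/\gamma}=C\eps^{-\theta}.
\]
By \eqref{equi} and Kantorovich--Rubinstein duality \cite{Villani},
there is a coupling with $\E|X-\psi(Y)|\le C\eps$. Since $W$ is
Lipschitz, $\gd_1(W,U)\le C\eps$.
\end{proof}

For the lower bounds, we first turn closeness in cut distance into
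approximation by piecewise polynomials.

\begin{lemma}\label{Ltransfer}
Suppose that $\norm U_\gb\le L$ and $\gd_\cut(W,U)<\gd\le1\le L$. There
are a coupling $(X,Y)$ and a partition of $\oi$ into
$K\le2(L/\gd)^{1/\gb}$ intervals with the following property. For every
bounded measurable $g:\oi^d\to\mathbb C$ there is a function $p_g$,
equal on each interval to a polynomial of degree less than $\gb$, such
that
\[
 \E|Wg(X)-p_g(Y)|\le4\gd\sup|g|.
\]
If $g$ is real, so is $p_g$.
\end{lemma}

\begin{proof}
Choose a coupling for which the supremum defining $\gd_\cut$ is less
than $\gd$, and use $K=\lceil(L/\gd)^{1/\gb}\rceil$ equal intervals. For
real $g$ with $|g|\le1$, let $u(t):=\E[U(t,Y')g(X')]$. Testing against
$g(X')$ and the sign of $Wg(X)-u(Y)$ gives $\E|Wg(X)-u(Y)|\le\gd$. Since
$\norm u_\gb\le L$, on each interval $u$ is within $LK^{-\gb}\le\gd$ of
a Taylor polynomial of degree $\lceil\gb\rceil-1$. For complex $g$,
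treat the real and imaginary parts separately.
\end{proof}

If $W$ is nondegenerate, there is a set $B$ of measure $b>0$ on which
the map \eqref{f} satisfies
\begin{equation}\label{bilip}
 |f(x)-f(x')|\asymp|x-x'|,\qquad x,x'\in B.
\end{equation}
Indeed, for each $x$ with an invertible derivative there is an integer
$k$ such that $|f(x')-f(x)|\ge|x'-x|/k$ whenever $|x'-x|<1/k$. One value
of $k$ works on a set of positive measure, and we take $B$ to be a
subset of positive measure and diameter less than $1/k$. With
$p:=(p_{g_1},\dots,p_{g_d})$ from Lemma~\ref{Ltransfer}, Markov's
inequality gives a constant $C_1$ such that
\begin{equation}\label{near1}
 |f(X)-p(Y)|\le C_1\gd
\end{equation}
with probability at least $1-b/4$.

\begin{lemma}\label{Lnondeg}
The lower bounds in \eqref{smoothrate} hold for every nondegenerate
graphon.
\end{lemma}

\begin{proof}
Let $U$ and $\gd$ be as in Lemma~\ref{Ltransfer}. If $\gb\le1$, then $p$
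takes at most $K$ values. The event that $X\in B$ and \eqref{near1}
holds has probability at least $b/2$. By \eqref{bilip}, it confines $X$
to $K$ sets of diameter at most $C\gd$. Hence
$b/2\le C(L/\gd)^{1/\gb}\gd^d$, that is, $\gd\ge cL^{-1/(\gb d-1)}$.

If $\gb>1$, then $\norm U_1\le CL^{1/\gb}$ by \eqref{interp}, because
$0\le U\le1$. Now apply the case $\gb=1$.
\end{proof}

For rougher graphons we must show that one polynomial piece cannot
account for many distant values of $X$. The idea is to read off the
binary digits of $X$ with separate test functions. Let
$\omega_{j,i}(x):=\exp(2\pi\ii2^jx_i)$.

\begin{lemma}\label{Ldigits}
Let $B\subseteq\oi^d$ have measure $b>0$, let $0\le j_0\le J$ be
integers, and let $h=2^{-J}$ and $0<\eps\le1$. Suppose that there are
complex functions $g_{j,i}$, for $j_0\le j\le J$ and $1\le i\le d$, with
\begin{equation}\label{digits}
 \sum_{j,i}\sup|g_{j,i}|\le\frac1\eps,\qquad
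 \sum_{j,i}\norm{Wg_{j,i}-\omega_{j,i}}_{L^1}\le\frac b{32}.
\end{equation}
If $L\ge1$ and $\Delta_\cut(W;\gb,L)<b\eps/128$, then
\begin{equation}\label{low1}
 L\ge c\,\eps h^{-\gb d}.
\end{equation}
If in addition $\eps\le h$ and a map \eqref{f} satisfies \eqref{bilip},
then
\begin{equation}\label{low2}
 L\ge c\,\eps\,(h\eps^{d-1})^{-\gb}.
\end{equation}
Here $c$ depends only on $d,\gb,b,j_0$ and, in \eqref{low2}, on the
constants in \eqref{bilip}.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{Ltransfer} with $\gd=b\eps/128$. Consider the vectors
$\Omega:=(\omega_{j,i})_{j,i}$ and $P:=(p_{g_{j,i}})_{j,i}$ in the
maximum norm. By \eqref{digits},
$\E|\Omega(X)-P(Y)|_\infty\le b/32+4\gd/\eps=b/16$. Thus
\begin{equation}\label{near2}
 |\Omega(X)-P(Y)|_\infty\le1/4
\end{equation}
with probability at least $1-b/4$.

Fix an interval $I$ of the partition. Let $S_I$ be the set of $x\in B$
such that $|\Omega(x)-P(t)|_\infty\le1/4$ for some $t\in I$. We claim
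that $S_I$ is covered by at most $C$ cubes of side $2h$.

Call $x$ and $x'$ \emph{separated} if
$\rho:=\dist(x_i-x_i',2^{-j_0}\mathbb Z)>h$ for some $i$. In this case
the least $j\ge j_0$ with $2^j\rho\ge1/4$ satisfies $j\le J$ and
$2^j\rho\le1/2$, so $|\Omega(x)-\Omega(x')|_\infty\ge\sqrt2$. Pairwise
separated points of $S_I$ therefore give points of $P(I)$ of norm at
most $5/4$ whose mutual distances exceed $1/2$. But $P(I)$ lies in the
real span of the $\lceil\gb\rceil$ coefficient vectors of $P$ on $I$.
Comparing volumes of balls in this span shows that there are at most
$6^{\lceil\gb\rceil}$ such points. The points not separated from a given
point lie in at most $(2^{j_0}+3)^d$ cubes of side $2h$. Taking a
maximal separated subset of $S_I$ proves the claim.

Since $X\in\bigcup_IS_I$ with probability at least $b/2$, we get
$b/2\le CKh^d$. This is \eqref{low1}.

For \eqref{low2}, consider the event that $X\in B$ and both
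\eqref{near1} and \eqref{near2} hold. It has probability at least $b/2$.
Fix $I$ and one of the cubes covering $S_I$. If the event occurs with
$Y\in I$ and $X$ in this cube, then $p(Y)$ lies in a fixed cube $R$ of
side $Ch$, by \eqref{bilip} and $\gd\le h$. Split $I$ into a bounded
number of intervals on which every coordinate of $p$ is monotone. On
each of them, the part of the curve $p$ in $R$ is connected and has
length at most $Ch$. So $p(I)\cap R$ is covered by $Ch/\gd$ balls of
radius $\gd$. By \eqref{near1} and \eqref{bilip}, this confines $X$ to a
set of measure at most $Ch\gd^{d-1}$. Summing over the cubes and
intervals gives $b/2\le CKh\gd^{d-1}$, which is \eqref{low2}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{T1}, and of the
examples]
Example~\ref{E1} follows from Lemma~\ref{Lnondeg} and the upper bound
with $\ga=\max(1,\gb)$.

A graphon of the form \eqref{lac} satisfies
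$W\omega_{j,i}=\frac12a_j\omega_{j,i}$. With $g_i(y)=\sin2\pi y_i$, the
map \eqref{f} is $\frac12a_0(\sin2\pi x_i)_i$, which satisfies
\eqref{bilip} on $B=[0,1/8]^d$. If $\ga\ge\max(1,\gb)$, then
Lemma~\ref{Lnondeg} gives the lower bound in Theorem~\ref{T1}, using a
small multiple of $x\cdot y$, and also the one in Example~\ref{E2}.

Suppose that $\ga<\max(1,\gb)$, and let $J\ge0$ and $h=2^{-J}$. If $\ga$
is not an integer, take the graphon of Example~\ref{E2}. If $\ga$ is an
integer, take \eqref{lac} with
\[
 a_0=a,\qquad a_j=ah^{\ga-1/2}2^{-j/2}\quad(1\le j\le J),
 \qquad a_j=0\quad(j>J).
\]
Then $\sum_ja_j2^{j\ga}\le Ca$, so this is a graphon with
$\norm W_\ga\le1$ for a small $a$ independent of $J$. In both cases
$\sum_{j\le J}1/a_j\le Ch^{-\ga}$. Hence \eqref{digits} holds with
$j_0=0$, $g_{j,i}=2\omega_{j,i}/a_j$ and $\eps=c_0h^\ga$, where
$0<c_0\le1$ is fixed.

Use \eqref{low1} if $\ga\le1$, and \eqref{low2} if $1<\ga<\gb$. By
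\eqref{theta}, the right-hand side is $c_1h^{-\ga\theta}$ in both cases,
with $c_1>0$ independent of $J$. Given $L\ge1$, choose the least $J$
with $c_1h^{-\ga\theta}>L$. Then $h^{-\ga\theta}\le CL$, and
Lemma~\ref{Ldigits} forces
\[
 \Delta_\cut(W;\gb,L)\ge b\eps/128\ge cL^{-1/\theta}.
\]
For non-integer $\ga$ the graphon does not depend on $J$, so this also
completes Example~\ref{E2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Only the lower bound remains. Let $\zeta$ be uniform on $\oi$, and for
$j\ge2$ let $k_j$ be uniform on the $2^{j-1}$ integers in
$[5\cdot2^{j-2},7\cdot2^{j-2})$, all independently. Put $a_j=2^{-j\ga}$
if $\ga$ is not an integer, and $a_j=j^{-2}2^{-j\ga}$ if it is. Define
\begin{multline*}
 V(x,y):=a\sum_{i=1}^d\Bigl(\zeta\cos2\pi(x_i-y_i)\\
 +\sum_{j\ge2}a_j\bigl[\cos2\pi(2^jx_i-k_jy_i)
 +\cos2\pi(2^jy_i-k_jx_i)\bigr]\Bigr).
\end{multline*}
The derivatives of order $l$ of the $j$th term are $O(a_j2^{jl})$.
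Therefore, as for \eqref{lac}, $\norm V_\ga\le1$ for a small
deterministic $a>0$. Write $\widetilde W:=W+tV$.

Suppose that $\ga\ge1$, and take $g_i(y)=\sin2\pi y_i$. The map
$(Wg_i)_i$ is Lipschitz, so it has a derivative $D(x)$ for almost every
$x$. The Jacobian of $(\widetilde Wg_i)_i$ is
\[
 \det\bigl(D(x)+\pi ta\zeta\operatorname{diag}(\cos2\pi x_i)\bigr),
\]
which for almost every $x$ is a nonzero polynomial in $\zeta$. By
Fubini's theorem, $\widetilde W$ is almost surely nondegenerate.
Lemma~\ref{Lnondeg} thus settles the case $\ga\ge\max(1,\gb)$. For the
remaining cases, take $B$ from \eqref{bilip} if $\ga\ge1$, and $B=\oi^d$
if $\ga<1$.

We now verify \eqref{digits}. Fix an integer $M>\ga$, let $\chi(u)$ be
the multiple of $\sin^{2M}\pi u$ with $\int_0^1\chi=1$, and put
\[
 g_{j,i}(y):=\frac{2}{taa_j}\,\chi(y_i)\exp(2\pi\ii k_jy_i).
\]
If $2^{j-2}>M$, all frequencies of this trigonometric polynomial lie in
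$(2^j,2^{j+1})$. The only frequency of $V(x,\cdot)$ in that range is
$k_j$. Hence $tVg_{j,i}=\omega_{j,i}$, and so
$\widetilde Wg_{j,i}-\omega_{j,i}=Wg_{j,i}$.

For fixed $x$, integrate $\chi(y_i)W(x,y)$ over the coordinates of $y$
other than $y_i$. Since $\chi$ vanishes to order $2M$ at the endpoints,
the result extends to a periodic \Hol{\ga} function of $y_i$, with norm
bounded uniformly in $x$. By Jackson's theorem
\cite[Chapter III]{Zygmund}, it is uniformly within $C2^{-j\ga}$ of a
trigonometric polynomial of degree less than $2^j$. The squared moduli
of its Fourier coefficients with $|k|\ge2^j$ therefore sum to at most
$C2^{-2j\ga}$. Averaging over $k_j$ and using the Cauchy--Schwarz
inequality, we obtain
\[
 \E\norm{Wg_{j,i}}_{L^1}\le Ca_j^{-1}2^{-j\ga-j/2}\le Cj^22^{-j/2}.
\]
So $\sum_{j,i}\norm{Wg_{j,i}}_{L^1}<\infty$ almost surely. There is then
a random $j_0$ such that \eqref{digits} holds for $\widetilde W$ and all
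$J\ge j_0$, with $\eps=c_0a_J$. None of the exceptional null sets
depends on $\gb$.

For non-integer $\ga$, conclude as in the preceding proof. For integer
$\ga<\gb$ we have $\eps=c_0h^\ga J^{-2}$. The right-hand side of
\eqref{low1} if $\ga=1$, or of \eqref{low2} if $\ga>1$, is then at least
$c_1h^{-\ga\theta}J^{-2}$. The least $J\ge j_0$ for which this exceeds
$L$ satisfies $J\le C\log2L$ and $h^{-\ga\theta}\le CLJ^2$. Hence
$\Delta_\cut(\widetilde W;\gb,L)\ge c\eps
\ge cL^{-1/\theta}(\log2L)^{-2-2/\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Suppose first that $\lambda>(\gb d-1)/2$. We combine a quadrature rule
with Lindeberg's replacement method. Choose $\eta>0$ with
$(\frac12+\eta)(\gb d-1)<\lambda$, an integer $M>1+1/\eta$, and a power
$N$ of $3$ with $N\asymp n^{1/2+\eta}$.

Let $\Phi(x)$ be the vector of monomials of degrees $1,\dots,M-1$. The
point $\int\Phi$ is interior to the convex hull of $\Phi(\oi^d)$, since
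a supporting hyperplane there would give a nonzero nonnegative
polynomial with integral $0$. So it is interior to the convex hull of
finitely many points $\Phi(z_1),\dots,\Phi(z_k)$.

Given $z,z'\in\oi^d$, traverse the polygon $z,z_1,\dots,z_k,z'$ at
constant speed in time $\tau$, and let $w$ be the mean of $\Phi$ along
it. For a small $\tau>0$ independent of $z$ and $z'$, the point
$(\int\Phi-\tau w)/(1-\tau)$ is still a convex combination of the
$\Phi(z_i)$. Insert pauses at the $z_i$ in these proportions, of total
length $1-\tau$. We obtain a path from $z$ to $z'$ on $\oi$, with
Lipschitz constant at most $C$, along which every polynomial of degree
less than $M$ has the same mean as on the cube.

On each of the $N^d$ intervals that $\varphi$ maps onto a subcube,
replace $\varphi$ by a rescaled path of this kind in that subcube, with
the same endpoints. The resulting curve $\psi$ has Lipschitz constant at
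most $CN^{d-1}$, and $|\psi-\varphi|\le C/N$. Using the first bound for
$|t-u|\le N^{-d}$ and the second otherwise, we get
$|\psi(t)-\psi(u)|\le CN^{\gb d-1}|t-u|^\gb$. Thus
$U(t,u):=W(\psi(t),\psi(u))$ has $\norm U_\gb\le n^\lambda$ for large
$n$. Taylor's formula on each subcube gives, for smooth $F$,
\begin{equation}\label{quad}
 \Bigl|\int_0^1F(\psi(t))\dd t-\int_{\oi^d}F\Bigr|
 \le CN^{-M}\max_{|l|=M}\sup|\partial^lF|.
\end{equation}

Fix the positions of all vertices but one, and let $\pi_x(G)$ be the
probability of the graph $G$ when the remaining position is $x$. The
graphon $W$ is bounded away from $0$ and $1$. Hence, under $\pi_x$, each
first derivative of $\log\pi_x$ is a sum of $n-1$ independent, centred
and uniformly bounded variables, and its $L^M$ norm is $O(n^{1/2})$. The
derivatives of $\log\pi_x$ of orders $2,\dots,M$ are $O(n)$. For
$|l|=M$, the ratio $\partial^l\pi_x/\pi_x$ is a sum of products of such
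derivatives, with total order $M$. H\"older's inequality therefore gives
$\sum_G|\partial^l\pi_x(G)|\le Cn^{M/2}$.

By \eqref{quad}, changing the law of one position from uniform to that
of $\psi(Y)$ changes the probability of any set of graphs by at most
$C(\sqrt n/N)^M$. Changing all $n$ positions in turn gives
$d_n(W,U)\le Cn^{1-\eta M}\to0$.

Now suppose that $\lambda<(\gb d-1)/2$ and
$\norm U_\gb\le L:=n^\lambda$. All estimates below are uniform in $U$.
Put $m=\lfloor n/\log^2n\rfloor$, and let $A$ be the block of the
adjacency matrix with rows $i>m$ and columns $j\le m$. For matrices of
this shape, let $\norm Z$ be the maximum of $\sum Z_{ij}s_is_j'$ over
$|s_i|,|s_j'|\le1$. For any graphon, Hoeffding's inequality and a union
bound over signs show that $A$ is within $n\sqrt m$ of its conditional
mean given the positions, with probability at least $1-2^ne^{-2n}$.
Hence the event
\[
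 \mathcal A:=\bigl\{\norm{A-(U(t_i,t_j))}\le n\sqrt m
 \text{ for some }t\in\oi^n\bigr\}
\]
has probability $1-o(1)$ for $G(n,U)$. We show that it has probability
$o(1)$ for $G(n,W)$.

Let $K=\lceil(L\sqrt n)^{1/\gb}\rceil$. Rounding each $t_i$ to the grid
$\{1/K,\dots,1\}$ changes every $U(t_i,t_j)$ by at most $2/\sqrt n$. So
outside an event of probability $o(1)$, $\mathcal A$ implies that
\begin{equation}\label{grid}
 \norm{(W(X_i,X_j)-U(t_i,t_j))}\le4n\sqrt m
\end{equation}
for some grid points $t_1,\dots,t_n$. Take $g=(g_1,\dots,g_d)$, $f$, $B$
and $b$ as in \eqref{f} and \eqref{bilip}, and put
\[
 \hat f(x):=\frac1m\sum_{j\le m}W(x,X_j)g(X_j),\qquad
 u(t):=\frac1m\sum_{j\le m}U(t,t_j)g(X_j).
\]
By \eqref{grid}, $\sum_{i>m}|\hat f(X_i)-u(t_i)|\le4dn/\sqrt m$. Also,
$\E|\hat f(X_i)-f(X_i)|\le d/\sqrt m$ for $i>m$. Let
$\rho=(\log n)/\sqrt m$. By Markov's inequality and the law of large
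numbers, outside another event of probability $o(1)$, \eqref{grid}
forces at least $bn/2$ of the $X_i$ with $i>m$ to lie in
\[
 S:=\{x\in B:|f(x)-u(t)|\le2\rho\text{ for some grid point }t\}.
\]
By \eqref{bilip}, $S$ has measure at most $q:=CK\rho^d$, and $q\to0$
because $(\lambda+\frac12)/\gb<d/2$. Given $X_1,\dots,X_m$, the set $S$
is determined by $t_1,\dots,t_m$, for which there are $K^m=e^{o(n)}$
choices. Thus $\mathcal A$ has probability at most
$o(1)+K^m2^nq^{bn/2}=o(1)$.
\end{proof}

\begin{remark}
Theorem~\ref{T1} has no logarithmic gap, but for integer $\ga<\gb$ the
extremal graphon in its proof depends on $L$. We have not determined the
exact order for a typical fixed graphon in that case. Nor have we
determined the threshold in Theorem~\ref{T3} when $\gb>1$, or when $W$
has only finite smoothness.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BP} M. Badger and K. Palmer: Space-filling surfaces: sharp
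H\"older continuous parameterizations from squares to cubes.
arXiv:2608.21246.

\bibitem{CCKW} N. Chauffert, P. Ciuciu, J. Kahn and P. Weiss: A
projection method on measures sets. \emph{Constr. Approx.} \textbf{45}
(2017), 83--111.

\bibitem{deFreitas} J. E. de Freitas, R. F. de Lima and D. T. dos
Santos: The $n$-dimensional Peano curve. \emph{S\~ao Paulo J. Math.
Sci.} \textbf{13} (2019), 678--688.

\bibitem{EGNS} M. Ehler, M. Gr\"af, S. Neumayer and G. Steidl: Curve
based approximation of measures on manifolds by discrepancy
minimization. \emph{Found. Comput. Math.} \textbf{21} (2021),
1595--1642.

\bibitem{Gao} C. Gao, Y. Lu and H. H. Zhou: Rate-optimal graphon
estimation. \emph{Ann. Statist.} \textbf{43} (2015), 2624--2652.

\bibitem{Hoff} P. D. Hoff, A. E. Raftery and M. S. Handcock: Latent
space approaches to social network analysis. \emph{J. Amer. Statist.
Assoc.} \textbf{97} (2002), 1090--1098.

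\bibitem{Hormander} L. H\"ormander: The boundary problems of physical
geodesy. \emph{Arch. Rational Mech. Anal.} \textbf{62} (1976), 1--52.

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke: Prevalence: a
translation-invariant ``almost every'' on infinite-dimensional spaces.
\emph{Bull. Amer. Math. Soc.} \textbf{27} (1992), 217--238.

\bibitem{Issartel} Y. Issartel: On the estimation of network complexity:
dimension of graphons. arXiv:1909.02900.

\bibitem{Janson} S. Janson: \emph{Graphons, cut norm and distance,
couplings and rearrangements}. NYJM Monographs 4, 2013.

\bibitem{JO} S. Janson and S. Olhede: Can smooth graphons in several
dimensions be represented by smooth graphons on $[0,1]$?
arXiv:2101.07587.

\bibitem{Lovasz} L. Lov\'asz: \emph{Large Networks and Graph Limits}.
Amer. Math. Soc., 2012.

\bibitem{LS} L. Lov\'asz and B. Szegedy: Regularity partitions and the
topology of graphons. arXiv:1002.4377.

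\bibitem{OW} S. C. Olhede and P. J. Wolfe: Network histograms and
universality of blockmodel approximation. \emph{Proc. Natl. Acad. Sci.
USA} \textbf{111} (2014), 14722--14727.

\bibitem{Shchepin} E. V. Shchepin: On surfaces, that fill the space.
arXiv:2610.36766.

\bibitem{Stein} E. M. Stein: \emph{Singular Integrals and
Differentiability Properties of Functions}. Princeton University Press,
1970.

\bibitem{Villani} C. Villani: \emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem{Zygmund} A. Zygmund: \emph{Trigonometric Series}. 2nd ed.,
Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
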